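# The Limits of Subsampling in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc (STOC 2023) proved that $O(w\sqrt{Tr})$ data points support $T$ adaptively chosen queries, provided each query is evaluated on $w$ randomly selected points and has at most $r$ possible outputs. We determine how far this guarantee can be improved, up to universal constant factors.

First, every mechanism whose responses resemble the outputs of the queries on fresh data needs $\Omega(\min\{w\sqrt{Tr},\,wT\})$ points. The better of subsampling and sample splitting is therefore optimal in all three parameters. Second, for constant $r$ we find the optimal sample complexity of every sequence of subsample sizes. It is a weighted longest nondecreasing subsequence, so it depends on the order of the queries. Third, we find how many queries subsampling itself supports for every $r$. A query uses up the equivalent of $\min\{wr/n,\ \ln r/\ln(n/w),\ w\}$ of the $n$ points. The exponential dependence on the number of output bits is thus necessary up to $\log_2(n/w)$ bits, and it ends there.

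## 1 Introduction

An analyst who chooses each question after seeing earlier answers can gradually fit the noise in her dataset. Adaptive data analysis [DFH+15a, HU14] asks how much data is needed to prevent this. Blanc [Bla23] showed that subsampling alone gives strong protection. If each of $T$ queries reads $w$ random points and has $r$ possible outputs, then $O(w\sqrt{Tr})$ points are enough.

The factor $\sqrt T$ matches the lower bounds for statistical queries [HU14, SU15]. Those bounds do not address two distinctive features of Blanc's theorem. Its cost is exponential in the number of bits a query outputs. Also, when the subsample sizes $w_t$ vary, it asks for about $\sqrt{r\,w_{\max}\sum_t w_t}$ points, so one large query makes all the others more expensive. This leads to our question.

> *How many subsampling queries can a dataset support, and would any other way of answering them support more?*

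**Our approach.** We compare subsampling with arbitrary mechanisms, which may read the whole dataset, keep state, and use unlimited computation. We require only that each response look, to the analyst, roughly like the output of her query on fresh data. Against all such mechanisms we give a fingerprinting attack that repeatedly discards half of the population while discarding more than half of the dataset. We match it using a stability analysis that tracks the wear on each data point.

### 1.1 Main results

Fix a finite domain $X$, a range size $r\ge2$, and a *schedule* of subsample sizes $\vec w=(w_1,\dots,w_T)$. A mechanism holds $S\sim\mathcal D^n$ and does not know $\mathcal D$. In round $t$, the analyst chooses a query $\phi_t:X^{w_t}\to[r]$ as a function of the earlier responses $y_{<t}$. The mechanism sees the whole function $\phi_t$ and returns $y_t\in[r]$.

**Definition 1 (Bias and accuracy).** Let $y_t^*$ be the value of $\phi_t$ on $w_t$ fresh independent draws from $\mathcal D$, and set
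$$\mathrm{bias}_t:=d_{\mathrm{TV}}\big((y_{<t},y_t),\,(y_{<t},y_t^*)\big).$$
A mechanism is *accurate* if $\mathrm{bias}_t\le 1/20$ for every round, distribution, and analyst. We write $n^*(\vec w,r)$ for the least $n$ such that every finite domain has an accurate mechanism using $n$ points.

There are two basic mechanisms. *Splitting* spends new points on every query and has no bias. *Plain subsampling* evaluates $\phi_t$ on $w_t$ points drawn from $S$ without replacement, independently in each round. Blanc's mutual information bound implies that plain subsampling is accurate with $O(w\sqrt{Tr})$ points when all sizes equal $w$. No mechanism improves on both.

**Theorem 1 (Subsampling or splitting is optimal).** *For all $T,w\ge1$ and $r\ge2$, if $w_1=\dots=w_T=w$, then*
$$n^*(\vec w,r)=\Theta\big(\min\{w\sqrt{Tr},\ wT\}\big).$$

When the sizes vary, the answer depends on their order.

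**Definition 2 (Chains).** The *level* of round $t$ is $\ell_t:=\lfloor\log_2w_t\rfloor$. A *chain* is a subsequence of the rounds along which the level never decreases. A chain with $T_j$ rounds of level $j$ has *weight* $\sum_j2^j\sqrt{T_j}$. Let $\Phi(\vec w)$ be the largest weight of a chain.

**Theorem 2 (The sample complexity of every schedule).** *For every $\vec w$ and $r$,*
$$\tfrac1{30}\,\Phi(\vec w)\ \le\ n^*(\vec w,r)\ \le\ 4000\sqrt r\,\Phi(\vec w).$$
*In particular, $n^*=\Theta(\Phi)$ for constant $r$. If the schedule consists of runs of at least $r$ equal sizes, then $n^*=\Theta(\sqrt r\,\Phi)$ for every $r$.*

The mechanism behind the upper bound subsamples from selected parts of the dataset. It adds no noise and does not need to know future sizes.

Our last theorem concerns plain subsampling. For $n\ge2w$, define
$$\mathrm{price}_n(w,r):=\min\Big\{\frac{wr}{n},\ \frac{\ln r}{\ln(n/w)},\ w\Big\}.$$

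**Theorem 3 (The price of a subsampling query).** *Let $n\ge2w$ and $r\ge2$. Let $T^*$ be the largest number of queries of size $w$ and range size $r$ for which plain subsampling from $n$ points is accurate on every finite domain. Then*
$$T^*=\Theta\Big(1+\frac{n/w}{\mathrm{price}_n(w,r)}\Big).$$

Up to constant factors and the additive 1, there are three regimes.

| Range size | Number of queries supported |
|---|---|
| $2\le r\le n/w$ | $n^2/(w^2r)$ |
| $n/w\le r\le (n/w)^w$ | $(n/w)\ln(n/w)/\ln r$ |
| $r\ge (n/w)^w$ | $n/w^2$ |

Blanc's bound is tight throughout the first regime. In the second regime, the answer exceeds both his bound and the description-length bound $n/(w\ln r)$ [DFH+15b]. Section 5.3 transfers our results on plain subsampling to Blanc's measure of bias, which compares a test's average on $S$ with its average on $\mathcal D$.

We do not determine the optimal dependence on the allowed bias, which we fix at $1/20$. Theorem 2 also leaves a gap when $r$ is large and the schedule has short runs. The dependence on $r$ in Theorem 1 is for accuracy in total variation. For the weaker requirement that each single output have roughly the right probability, we claim this dependence only for plain subsampling.

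### 1.2 Applications

**Sharing a dataset between workloads.** Square-root composition suggests that $k$ equally hard workloads should cost $\sqrt k$ times as much as one. This can fail in both directions for the same workloads.

**Corollary 4 (Order decides whether data can be reused).** *For $j=0,\dots,k$, let workload $j$ consist of $4^{k-j}$ binary queries of size $2^j$. Each workload alone has sample complexity $\Theta(2^k)$. All of them in the order $k,\dots,0$ have sample complexity $\Theta(2^k)$. In the order $0,\dots,k$, they have sample complexity $\Theta((k+1)2^k)$.*

In the second order, no mechanism beats separate datasets by more than a constant factor. Blanc's bound for that order is $O(2^{3k/2})$. This example is extremal, since reordering changes $\Phi$ by at most a factor equal to the number of levels.

**Statistical queries.** Our attack also applies to the variance-dependent accuracy that Blanc obtains for statistical queries.

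**Corollary 5 (Costs add as the tolerance shrinks).** *Let $\tau_1,\dots,\tau_T\in(0,1/20]$ and $w_t:=\lfloor(20\tau_t)^{-2}\rfloor$. Suppose that on every finite domain, some mechanism with $n$ points answers adaptive queries $\psi_t:X\to\{0,1\}$ with the following guarantee. For each $t$, distribution, and analyst, with probability at least $0.99$ its answer $a_t$ satisfies*
$$|a_t-\mu_t|\le\max\{\tau_t\sqrt{\mu_t(1-\mu_t)},\ \tau_t^2\},\qquad \mu_t:=\mathbb E_{x\sim\mathcal D}[\psi_t(x)].$$
*Then $n\ge\Phi(\vec w)/30$.*

For a single tolerance, this is the bound $\Omega(\sqrt T/\tau^2)$ that one gets by padding [SU15]. The new conclusion is that these costs add over successive phases with geometrically shrinking tolerances.

### 1.3 Other related work

Hardt and Ullman [HU14] and Steinke and Ullman [SU15] derived lower bounds for adaptive statistical queries from fingerprinting codes [Tar03, FT01]. The case $w=1$, $r=2$ of Theorem 1 is essentially due to [SU15], and a factor of $w$ follows by standard padding. We borrow their use of one-time pads. As in those works, our analyst knows $\mathcal D$ and the domain is exponentially large. Our correlation identity is a form of the fingerprinting lemma of [BSU17].

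The closest work on large ranges is in traitor tracing. Fingerprinting codes can be shortened in proportion to the alphabet size [BŠ11, HM12]. Laarhoven, Oosterwijk, and Doumen [LOD12] achieve this interactively by dividing the users into groups with separate pairs of symbols. They also suggest redrawing the groups in every round, which we do. Their scheme assumes that each response is a symbol held by a colluder. In our notation, it also requires $r\ln r=o(n)$ and loses a logarithmic factor. Theorem 1 tolerates errors, covers every $r$, and loses only a constant.

For statistical queries with one tolerance $\alpha$, the sample complexity on unrestricted domains is now known to be $\tilde\Theta(\sqrt T/\alpha+1/\alpha^2)$ [GLL+26]; see also [BNS+16, LT25]. These results do not cover large ranges or varying sizes. We know of no earlier characterization for individual schedules, or of a lower bound that adds across scales.

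Our upper bounds follow the leave-one-out approach of Feldman and Steinke [FS18]. Blanc showed that its KL version loses a factor of $\ln n$ for subsampling, and he avoided the loss by leaving out half of the sample. We instead use a divergence comparable to squared Hellinger distance. Its chain rule is known up to constants [Jay09, FHQR24], and we include a short proof.

## 2 Technical overview

**The attack at one scale.** Call the members of the population *users*, and call those in the dataset *insiders*. Each user starts with credit $1/2$. In each round, the analyst scatters the users over about $r/2$ cells and gives every user a sign with a hidden mean that depends on its cell. A response names a cell and a sign. To be accurate, it must correlate with that cell's hidden mean, which the mechanism can learn only from insiders.

The analyst then subtracts credit from the users who agree with the response. With step size $\eta$, the insiders together lose $\Omega(\eta)$ credit per round in expectation. Any other user's credit is a martingale with variance at most about $\eta^2/r$ per round. We can therefore take $\eta\approx\min\{1,\sqrt{r/T}\}$. Since credit stays nonnegative, $n=\Omega(\eta T)$.

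**Adding across scales.** A query of size $2^j$ can find a user from any set of density $2^{-j}$. So whenever the size doubles, the analyst can afford to discard half of the remaining users. She keeps each user with probability equal to its credit. This halves the population, but it keeps fewer than half of the insiders. Even when a phase is too short to identify any insider, its damage carries over to all later phases.

**The price of one query.** A response's sensitivity to point $i$ is controlled by how much it reveals about whether $i$ was subsampled. Summed over $i$, this becomes the squared distance between the prior and posterior means of the subsample's indicator vector. We bound that distance using the vector's covariance, its exponential moments, and its length. These give the three terms of the price.

**The optimal mechanism.** A query of size $w$ can use points whose average wear is a small multiple of $1/w$. Points worn out by large queries can thus still serve smaller ones. We place the dataset on a line and hand points down from higher levels to lower ones. A covering argument fits the whole process into length $O(\sqrt r\,\Phi)$.

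## 3 Notation and key definitions

For a tuple of indices $I$, we write $S_I$ for the corresponding tuple of points. For $\psi:X^v\to[0,1]$, let $\mu_\psi(S)$ be the average of $\psi(S_I)$ over ordered tuples of $v$ distinct indices. Let $\mu_\psi(\mathcal D)$ be its mean under $\mathcal D^v$. Analysts in Definition 1 are deterministic. To apply accuracy to a random analyst and a random $\mathcal D$, we condition on their randomness.

The *triangular discrimination* is $\Delta(P,Q):=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}$. We have the standard inequalities
$$d_{\mathrm{TV}}(P,Q)^2\le\|\sqrt P-\sqrt Q\|_2^2\le\Delta(P,Q).\tag{1}$$

**Fact 6 (Three concentration inequalities).**

1. *(Efron–Stein; see [BLM13].)* For a real function $f$ of independent variables $x_i$, we have $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_{x_i}f$.
2. *(Gross's log-Sobolev inequality combined with entropy duality; see [BLM13].)* Let $U$ be uniform on $\{0,1\}^n$, and let $U^{\oplus i}$ be $U$ with bit $i$ flipped. For real functions $f$ and $V$ of $U$,
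$$\mathbb E[f^2V]\le\tfrac12\sum_i\mathbb E\big[(f(U)-f(U^{\oplus i}))^2\big]+\mathbb E[f^2]\ln\mathbb E[e^V].$$
3. *(Kearns–Saul [KS98, BK13].)* If $B$ is Bernoulli with mean $\rho\in(0,1/2]$, then $\mathbb E e^{\lambda(B-\rho)}\le\exp\big(\lambda^2/(4\ln(1/\rho))\big)$ for every real $\lambda$.

The last inequality is usually stated with the coefficient $\frac{1-2\rho}{4\ln((1-\rho)/\rho)}$ on $\lambda^2$. Our form follows from $-\ln(1-\rho)\le2\rho\ln2\le2\rho\ln(1/\rho)$.

## 4 A lower bound for every mechanism

**Theorem 7 (Every chain gives a lower bound).** *Let $q:=\lfloor r/2\rfloor$. Suppose every finite domain has an accurate mechanism using $n$ points. Then, for every chain with $T_j$ rounds of level $j$,*
$$n\ge\frac1{30}\sum_j2^j\sqrt{T_j\min\{T_j,q\}}.$$

Let $A_j$ be the chain's set of rounds of level $j$. The sets $A_0,A_1,\dots$ occur in that order. In rounds outside the chain, our analyst asks a constant query.

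**The population.** Let $\Sigma:=\{\bot\}\cup([q]\times\{\pm1\})$, identified with the group $\mathbb Z_{2q+1}$. Take $N\ge200\,w_{\max}(n+w_{\max})$ and $X:=[N]\times\Sigma^T$. Each *user* $u\in[N]$ receives an independent uniform key $K_u\in\Sigma^T$, and $\mathcal D$ is uniform on the pairs $(u,K_u)$. Users who appear in $S$ are *insiders*. The rest are *outsiders*.

**The queries.** In round $t$ of the chain, the analyst assigns each user a symbol $\sigma_t(u)\in\Sigma$ and forms the ciphertext $e_t(u):=\sigma_t(u)+K_u(t)$. A point $(u,K)\in X$ *decodes* to $e_t(u)-K(t)$. The query $\phi_t$ decodes its inputs and returns the first symbol other than $\bot$. If there is none, it returns $(1,+1)$.

Thus $\phi_t$ has at most $2q\le r$ outputs and is determined by the ciphertexts. If $r$ is odd, the analyst reads the one unused response as $(1,+1)$. Figure 1 specifies the symbols.

> **Figure 1: The attack.** Initially every user is *alive*. For each phase $j=0,1,\dots,\max_t\ell_t$:
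>
> 1. Give each alive user credit $z(u):=1/2$. A user is *active* while it is alive and $1/4<z(u)<3/4$.
> 2. For each $t\in A_j$ in order, with $\eta_j:=\frac18\min\{1,\sqrt{q/T_j}\}$:
>    - Draw $\theta_{t,1},\dots,\theta_{t,q}$ independently and uniformly from $[-1,1]$.
>    - Independently give each active user a uniform cell $c(u)\in[q]$ and a sign $s(u)\in\{\pm1\}$ with mean $\theta_{t,c(u)}$. Set $\sigma_t(u):=(c(u),s(u))$. All other users get $\bot$.
>    - Ask $\phi_t$ and receive $(c_t,b_t)$.
>    - For each active $u$ with $c(u)=c_t$, subtract $\eta_jb_t(s(u)-\theta_{t,c_t})$ from $z(u)$.
> 3. Independently keep each alive user $u$ alive with probability $z(u)$.

An update has magnitude at most $1/4$ and affects only active users. Credits therefore stay in $[0,1]$.

The proof uses three lemmas. Let $\mathcal G$ consist of the identities of the sampled users, all the parameters $\theta_{t,c}$, and all the responses.

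**Lemma 8 (Correlation costs the insiders credit).** *For every mechanism,*
$$n\ge\sum_j\sum_{t\in A_j}2^{j+2}\eta_j\,\mathbb E[b_t\theta_{t,c_t}].$$

**Lemma 9 (Enough outsiders stay active).** *Given $\mathcal G$, the outsiders evolve independently. Each is active at the start of round $t\in A_j$ with the same conditional probability $\nu_t\in[\frac34 2^{-j},2^{-j}]$. This probability depends only on the parameters and responses of earlier rounds.*

**Lemma 10 (Accuracy forces correlation).** *If the mechanism is accurate, then $\mathbb E[b_t\theta_{t,c_t}]\ge1/15$ in every round of the chain.*

*Proof of Theorem 7 given the lemmas.* Lemmas 8 and 10 give $n\ge\sum_{j:T_j>0}2^{j+2}\eta_jT_j/15$. Substituting $\eta_j$ gives the stated bound. ∎

### 4.1 What the mechanism sees

Generate each user's cells, signs, and survival decisions from its own independent coins, using fresh coins at each step. Fix the identities of the sampled users. For an outsider $u$, the key entry $K_u(t)$ enters the interaction only through $e_t(u)$, and the symbols of round $t$ are determined without it. We therefore get the same joint distribution by drawing the outsiders' ciphertexts uniformly in advance and defining their key entries afterwards.

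In this description, two properties hold.

- **(I1)** Let $\mathcal H_t$ consist of $S$, the mechanism's coins, the outsiders' ciphertexts, and the parameters and insiders' coins used before round $t$. It determines which insiders are active, and it is independent of the parameters and users' coins of round $t$. The response $(c_t,b_t)$ is a function of $\mathcal H_t$ and the insiders' symbols in round $t$.
- **(I2)** The outsiders' coins are independent of $\mathcal G$.

### 4.2 Proof of Lemma 8

Suppose $\theta$ is uniform on $[-1,1]$, and we observe $k$ conditionally independent signs with mean $\theta$ and sum $h$. The posterior of $(1+\theta)/2$ is $\mathrm{Beta}(\frac{k+h}2+1,\frac{k-h}2+1)$. Hence $\mathbb E[\theta\mid\text{signs}]=h/(k+2)$, and
$$\mathbb E[h-k\theta\mid\text{signs}]=\frac{2h}{k+2}=2\,\mathbb E[\theta\mid\text{signs}].\tag{2}$$

During phase $j$, define the potential
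$$\Psi:=2^{j+1}\sum_{\text{alive insiders }u}z(u).$$
It starts at most $n$ and is never negative. When phase $j$ ends, an insider's contribution $2^{j+1}z(u)$ becomes $2^{j+1}$ with probability $z(u)$ and becomes $0$ otherwise. Changing phases therefore preserves $\mathbb E\Psi$.

Consider $t\in A_j$, and condition on $\mathcal H_t$ and the insiders' symbols. By (I1), this fixes $(c_t,b_t)$. Suppose that $k$ active insiders lie in cell $c_t$ and that their signs sum to $h$. Different cells have independent parameters, so the conditional law of $\theta_{t,c_t}$ is its posterior given these $k$ signs.

The potential drops by $2^{j+1}\eta_jb_t(h-k\theta_{t,c_t})$. By (2), the expected drop is $2^{j+2}\eta_j\mathbb E[b_t\theta_{t,c_t}]$. These expected drops sum to at most $n$. ∎

### 4.3 Proof of Lemma 9

Condition on $\mathcal G$. By (I2), each outsider follows the same process using its own coins. Its state before round $t$ involves only earlier parameters and responses.

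While an outsider is active in phase $j$, its credit changes by
$$-\eta_jb_t\,\mathbf 1[c(u)=c_t]\,(s(u)-\theta_{t,c_t}).$$
Given its past, this increment has mean zero and second moment at most $\eta_j^2/q$. So an alive outsider's credit is a martingale starting at $1/2$, with variance at most $T_j\eta_j^2/q\le1/64$ throughout the phase.

An alive outsider consequently survives each phase with probability exactly $1/2$. It is alive in phase $j$ with probability $2^{-j}$. Given that it is alive, Chebyshev's inequality shows that it is inactive at any given round with probability at most $16/64=1/4$. ∎

### 4.4 Proof of Lemma 10

Write $y_t^*=(c^*,b^*)$. Condition on all the keys, parameters, and users' coins. Then $\mathcal D$ is fixed, $S\sim\mathcal D^n$, and the analyst is deterministic. The map $(c,b)\mapsto b\theta_{t,c}$ takes values in $[-1,1]$. Applying accuracy and then averaging gives
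$$\mathbb E[b_t\theta_{t,c_t}]\ge\mathbb E[b^*\theta_{t,c^*}]-\tfrac1{10}.$$

The fresh draws defining $y_t^*$ belong to $w_t$ independent uniform users. By our choice of $N$, these users are distinct outsiders except with probability $1/200$. Fix identities of the sampled and fresh users for which this holds. Since $w_t\ge2^j$ for $t\in A_j$, Lemma 9 shows that some fresh user is active with probability at least $1-e^{-3/4}$.

Activity is decided before the parameters and symbols of round $t$ are drawn. If some fresh user is active, then $b^*\theta_{t,c^*}$ has conditional mean $\mathbb E[\theta_{t,1}^2]=1/3$. Otherwise its conditional mean is $\mathbb E[\theta_{t,1}]=0$. Hence
$$\mathbb E[b^*\theta_{t,c^*}]\ge\frac{199}{200}\cdot\frac{1-e^{-3/4}}3-\frac1{200}>\frac16.$$
The lemma follows because $1/6-1/10=1/15$. ∎

## 5 Bounding the wear caused by subsampling queries

Fix $\mathcal D$, an analyst, and sets $W_1,\dots,W_T\subseteq[n]$ with $|W_t|\ge2w_t$. In this section, query $t$ is evaluated on a uniformly random ordered tuple of $w_t$ distinct indices from $W_t$. Plain subsampling is the case $W_t=[n]$.

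Let $P^t_S$ be the law of $(y_1,\dots,y_t)$ given $S$. The *influence* of point $i$ after round $t$ is
$$\mathrm{Inf}_i(t):=\sum_y\mathbb E\operatorname{Var}_{S_i}\sqrt{P^t_S(y)}.$$

**Lemma 11 (Wear controls bias).** *There are numbers $\omega_s(i)\ge0$, called the wear on point $i$ from round $s$, with the following properties.*

1. *The vector $\omega_s$ does not depend on $W_{s+1},\dots,W_T$, vanishes outside $W_s$, and satisfies $\sum_i\omega_s(i)\le32\,\mathrm{price}_{|W_s|}(w_s,r)$.*
2. *For every $i$ and $t$, we have $\mathrm{Inf}_i(t)\le\sum_{s\le t}\omega_s(i)$.*
3. *For every $t$, we have $\displaystyle\mathrm{bias}_t^2\le\frac{2w_t}{|W_t|}\sum_{i\in W_t}\sum_{s<t}\omega_s(i)$.*

We deduce this from a chain rule and a bound for one query.

**Lemma 12 (Adaptive composition).** *Let $P$ and $Q$ be laws of $(y_1,\dots,y_t)$, and let $P_s$ and $Q_s$ be the conditional laws of $y_s$ given $y_{<s}$. Suppose the support of $Q_s$ is always contained in that of $P_s$. Then $\Delta(P,Q)\le4\sum_s\mathbb E_P\,\Delta(P_s,Q_s)$.*

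**Lemma 13 (A response says little about which points were drawn).** *Let $\xi\in\{0,1\}^n$ indicate a uniform $w$-subset of $[n]$, where $\rho:=w/n\le1/2$. For every random variable $y$ taking at most $r$ values,*
$$\mathbb E\big\|\mathbb E[\xi\mid y]-\rho\mathbf 1\big\|_2^2\le2\,\mathrm{price}_n(w,r).$$

*Proof of Lemma 11 given Lemmas 12 and 13.* Given $S$ and $y_{<s}$, let $P_s$ be the law of $y_s$. Let $Q_s^i$ be its law when index $i$ is deleted from $W_s$. Define
$$\omega_s(i):=4\,\mathbb E\,\Delta(P_s,Q_s^i),$$
where the expectation is over the real interaction. This involves only $W_1,\dots,W_s$, and it is zero for $i\notin W_s$.

For $i\in W_s$, let $\rho=w_s/|W_s|$. Let $\pi_i(y)$ be the probability that $i$ was drawn in round $s$, given $S$, $y_{<s}$, and $y_s=y$. Bayes' rule gives $Q_s^i(y)=P_s(y)(1-\pi_i(y))/(1-\rho)$. Therefore
$$\Delta(P_s,Q_s^i)\le\sum_yP_s(y)\frac{(\pi_i(y)-\rho)^2}{(1-\rho)^2}\le4\sum_yP_s(y)(\pi_i(y)-\rho)^2.$$
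Summing over $i$ and applying Lemma 13 proves the first property.

Let $Q^i$ be the law of the first $t$ responses given $S$ when $i$ is deleted from every $W_s$. It does not depend on $S_i$. The mean minimizes squared error, so (1) and Lemma 12 give
$$\mathrm{Inf}_i(t)\le\mathbb E\big\|\sqrt{P_S^t}-\sqrt{Q^i}\big\|_2^2\le\mathbb E\,\Delta(P_S^t,Q^i)\le\sum_{s\le t}\omega_s(i).$$

For the third property, fix the tuple $I$ drawn in round $t$, which is independent of $(S,y_{<t})$. Form $S'$ from $S$ by redrawing the coordinates in $I$, and let $y'\sim P_{S'}^{t-1}$. Then $y'$ has the law of $y_{<t}$ and is independent of $S_I$. By (1) and Efron–Stein on the coordinates in $I$,
$$d_{\mathrm{TV}}\big((y_{<t},S_I),(y',S_I)\big)^2\le\mathbb E\Big\|\sqrt{P_S^{t-1}}-\sqrt{P_{S'}^{t-1}}\Big\|_2^2\le2\sum_{i\in I}\mathrm{Inf}_i(t-1).$$
Evaluating the next query on $S_I$ maps these two pairs to those in Definition 1, and cannot increase their distance. Now average over $I$, using convexity and the fact that each $i\in W_t$ is drawn with probability $w_t/|W_t|$. ∎

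For plain subsampling with all sizes equal to $w$, Lemma 11 gives
$$\mathrm{bias}_t\le8\sqrt{(t-1)\cdot\frac wn\cdot\mathrm{price}_n(w,r)}.\tag{3}$$

### 5.1 Proof of Lemma 12

Draw $y$ from $P$, and let $Z_s:=Q(y_{\le s})/P(y_{\le s})$, with $Z_0=1$. Expanding the definition of $\Delta$ gives
$$\Delta(P,Q)=4\Big(\mathbb E\frac1{1+Z_t}-\frac12\Big).$$
For $z,R\ge0$,
$$\frac1{1+zR}-\frac1{1+z}+\frac{z(R-1)}{(1+z)^2}=\frac{z^2(R-1)^2}{(1+z)^2(1+zR)}\le\frac{(R-1)^2}{1+R}.$$
The inequality holds because $(1+z)^2\ge\max\{z,z^2\}$.

Take $z=Z_{s-1}$ and $R=Q_s(y_s)/P_s(y_s)$. Given $y_{<s}$, the mean of $R$ is 1 and the mean of the right side is $\Delta(P_s,Q_s)$. Taking expectations and summing over $s$ completes the proof. ∎

### 5.2 Proof of Lemma 13

For a value $y$ of probability $p_y>0$, put $d_y:=\mathbb E[\xi\mid y]-\rho\mathbf 1$. We bound $\sum_yp_y\|d_y\|^2$ in three ways.

*The bound $\rho r$.* The covariance matrix of $\xi$ has largest eigenvalue $\rho(1-\rho)\frac n{n-1}\le\rho$. By Jensen's inequality,
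$$p_y\|d_y\|^4\le\mathbb E\langle d_y,\xi-\rho\mathbf 1\rangle^2\le\rho\|d_y\|^2.$$
Thus each value of $y$ contributes at most $\rho$.

*The bound $2\ln r/\ln(1/\rho)$.* We adapt the usual proof of the level-one inequality [Tal96]. Put $\Lambda:=\ln(1/\rho)$. If all entries of $a\in\mathbb R^n$ have the same sign, then
$$\mathbb E\,e^{\langle a,\xi-\rho\mathbf 1\rangle}\le e^{\|a\|^2/(4\Lambda)}.\tag{4}$$
To see this for $a\ge0$, expand $\prod_i(1+(e^{a_i}-1)\xi_i)$ and use $\mathbb E\prod_{i\in B}\xi_i\le\rho^{|B|}$. This shows that the expectation is at most its value for independent coordinates. For $a\le0$, apply the same comparison to $\mathbf 1-\xi$. In both cases, the Kearns–Saul inequality then gives (4).

By Jensen's inequality and (4), we have $\langle a,d_y\rangle\le\ln(1/p_y)+\|a\|^2/(4\Lambda)$. Write $d_y=d_y^+-d_y^-$ for the positive and negative parts. Taking $a=2\Lambda d_y^+$ and then $a=-2\Lambda d_y^-$ gives $\|d_y^\pm\|^2\le\ln(1/p_y)/\Lambda$. The bound follows because the entropy of $y$ is at most $\ln r$.

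*The bound $w$.* Jensen's inequality gives $\sum_yp_y\|d_y\|^2\le\mathbb E\|\xi-\rho\mathbf 1\|^2\le w$. ∎

### 5.3 From influence to the bias of tests

Blanc measures bias by comparing $\mu_\psi(S)$ with $\mu_\psi(\mathcal D)$ for adaptively chosen tests $\psi$. Our attacks on plain subsampling apply to that measure directly. Suppose $\mathrm{bias}_t>1/20$. Given $y_{<t}$, let $B$ be the set of outputs that are more likely for $y_t$ than for $y_t^*$. Then the binary query $\psi:=\mathbf 1[\phi_t\in B]$ satisfies $\mathbb E[\mu_\psi(S)-\mu_\psi(\mathcal D)]>1/20$.

Our upper bound also carries over, with the price replacing Blanc's $wr/n$.

**Proposition 14.** *Suppose the analyst chooses $M$ tests $\psi:X^v\to[0,1]$, where $v\le n$, after $T$ rounds of plain subsampling with sizes at most $n/2$. Then*
$$\mathbb E\max_\psi\big(\mu_\psi(S)-\mu_\psi(\mathcal D)\big)^2\le\frac{8v}n\Big(32\sum_t\mathrm{price}_n(w_t,r)+\ln(2M)\Big).$$

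*Proof.* We use the paired sample of [SZ20] and the blocking argument of [Hoe63]. Let $Z$ consist of $n$ pairs of independent draws from $\mathcal D$. A uniform $U\in\{0,1\}^n$ selects one point from each pair to form $S$, and the other points form $S'$. Fix a transcript $y$, which fixes the tests. Put
$$f:=\sqrt{P_S^T(y)},\qquad G_\psi:=\mu_\psi(S)-\mu_\psi(S'),\qquad k:=\lfloor n/v\rfloor.$$

The variable $G_\psi$ is the average of $\frac1k\sum_{a=1}^k(\psi(S_{I_a})-\psi(S'_{I_a}))$ over all choices of $k$ disjoint index tuples. Given $Z$, these $k$ summands are independent, symmetric, and bounded by 1. Hoeffding's lemma and convexity give $\mathbb E_Ue^{\lambda G_\psi}\le e^{\lambda^2/(2k)}$. Averaging over a centered Gaussian $\lambda$ of variance $k/2$ gives $\mathbb E_Ue^{kG_\psi^2/4}\le\sqrt2$.

Apply Fact 6(2) with $V=\frac k4\max_\psi G_\psi^2$. Averaging over $Z$ and summing over $y$ yields
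$$\frac k4\,\mathbb E\max_\psi G_\psi^2\le\sum_i\mathrm{Inf}_i(T)+\ln(2M).$$
The result follows from Jensen's inequality over $S'$, Lemma 11, and $k\ge n/(2v)$. ∎

## 6 A mechanism for every schedule

Arrange the dataset in positions $1,\dots,n$. We group the rounds into *epochs* and give each epoch a *window* of positions.

**Lemma 15 (Allocating windows).** *Let $n=\lfloor4000\sqrt r\,\Phi(\vec w)\rfloor$. The rounds can be partitioned into epochs $E$, each containing rounds of one level and having a window $V_E\subseteq[n]$, such that:*

1. *An epoch of level $j$ has $|V_E|\ge500\cdot2^j\sqrt{r|E|}$.*
2. *Distinct epochs of the same level have disjoint windows.*
3. *If $s<t$ and $\ell_s<\ell_t$, then rounds $s$ and $t$ have disjoint windows.*

*The window of round $t$ depends only on $r$ and $w_1,\dots,w_t$.*

> **Figure 2: The window mechanism.** In round $t$, which belongs to epoch $E$:
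>
> 1. Draw $w_t$ points without replacement from the positions in $V_E$, and return the value of $\phi_t$ on them.
> 2. Permute the points in $V_E$ uniformly at random.

*Proof of Theorem 2 given Lemma 15.* The bound $n^*\ge\Phi/30$ follows from Theorem 7. Suppose next that the schedule consists of runs of at least $r$ equal sizes. A heaviest chain contains every run that it meets, since adding the rest of a run preserves the chain. Every nonzero $T_j$ is then at least $r$, so Theorem 7 gives $n^*\ge\sqrt{\lfloor r/2\rfloor}\,\Phi/30$.

For the upper bound, we show that Figure 2 is accurate. Fixing its permutations fixes the set $W_t$ of points available in each round, so Lemma 11 applies. The wear accumulated through round $t$ is independent of the permutation made after that round. Hence that permutation equalizes the expected wear at all positions of the window.

Let $\varepsilon:=64/500^2$. We claim that, just before and just after any round of level $j$, the expected average wear in its window is at most $2\varepsilon2^{-j}$. After the permutation, the same bound then holds at each position of the window. We prove the claim by induction on time.

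Let $E$ be an epoch of level $j$. By properties 2 and 3, any other round whose window meets $V_E$ either has a higher level and precedes all of $E$, or has a lower level and follows all of $E$. When $E$ begins, each position of $V_E$ is therefore unused or was last used at a level above $j$. By induction, its expected wear is at most $\varepsilon2^{-j}$.

Until $E$ ends, only its own rounds touch $V_E$. Each adds total wear at most $32w_tr/|V_E|\le64\cdot2^jr/|V_E|$. By property 1, the whole epoch raises the average by at most
$$\frac{64\cdot2^jr|E|}{|V_E|^2}\le\varepsilon2^{-j}.$$
This proves the claim.

By convexity, the mechanism's bias is at most the average of its biases with the permutations fixed. For a round of level $j$, Lemma 11 and Jensen's inequality now give
$$\mathrm{bias}_t^2\le2\cdot2^{j+1}\cdot2\varepsilon2^{-j}=8\varepsilon<1/400.\qquad∎$$

*Proof of Theorem 1.* With equal sizes, $\Phi\le w\sqrt T$. Theorem 2 and splitting give the upper bound. For the lower bound, all $T$ rounds form a chain. Since $2^{\ell_t}>w/2$ and $\lfloor r/2\rfloor\ge r/3$, Theorem 7 shows that accuracy on every finite domain requires
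$$n\ge\frac w{104}\min\{T,\sqrt{Tr}\}.\tag{5}$$
∎

### 6.1 Proof of Lemma 15

Let $F_j(t)$ be the largest weight of a chain that uses only rounds up to $t$ and levels up to $j$. Put $F_{-1}(t):=0$. To round $t$, assign the interval
$$G_t:=[F_{\ell_t-1}(t),\,F_{\ell_t}(t)]\subseteq[0,\Phi].$$
These intervals have three properties.

- **(a)** Among rounds of one level, both endpoints of $G_t$ are nondecreasing in $t$.
- **(b)** If $s<t$ and $\ell_s<\ell_t$, then $G_s$ and $G_t$ have disjoint interiors. Indeed, $F_{\ell_s}(s)\le F_{\ell_t-1}(t)$.
- **(c)** If $E$ is a set of level-$j$ rounds with first round $s$ and last round $t$, then $F_j(t)-F_{j-1}(s)\ge2^j\sqrt{|E|}$. Indeed, $E$ can be appended to a chain attaining $F_{j-1}(s)$.

Write $G_t=[x_t-g_t,x_t+g_t]$, where $g_t>0$ by (c). Let $J_t:=[x_t-g_t/5,x_t+g_t/5]$ be its middle fifth.

We make a Vitali-type selection, processing the rounds in order. If $J_t$ meets $J_s$ for some earlier *leader* $s$ of the same level, round $t$ joins the epoch of one such leader. Otherwise, $t$ becomes the leader of a new epoch. An epoch $E$ with leader $s$ receives the window
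$$V_E:=\mathbb Z\cap(4000\sqrt r\cdot J_s).$$
This rule uses no future sizes, and property 2 holds by construction.

Suppose $t$ belongs to the epoch led by $s$. By (a), and because $J_s$ meets $J_t$,
$$|g_s-g_t|\le|x_s-x_t|\le(g_s+g_t)/5.$$
Thus $2/3\le g_s/g_t\le3/2$ and $|x_s-x_t|\le\min\{g_s,g_t\}/2$. Every point of $J_s$ is therefore within $g_t/2+3g_t/10<g_t$ of $x_t$. So $J_s$ lies in the interior of $G_t$. This gives $V_E\subseteq[n]$ and, with (b), property 3.

The same estimates give $x_t+g_t\le x_s+2g_s$. Taking $t$ to be the last round of $E$ in (c), we obtain $2^j\sqrt{|E|}\le3g_s$. Since $J_s$ has length $2g_s/5$,
$$|V_E|\ge4000\sqrt r\cdot\tfrac2{15}\cdot2^j\sqrt{|E|}-1\ge500\cdot2^j\sqrt{r|E|}.\qquad∎$$

## 7 Attacking subsampling with many output bits

For large ranges, the analyst can extract several data points with each query.

**Lemma 16 (Extracting points).** *Let $m:=n/w\ge2$ and $M:=\lceil20m\rceil$. Suppose an integer $k$ satisfies $1\le k\le\min\{w,m\}$ and $(M+1)^k\le r$. Then $T^*\le m/k$.*

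*Proof.* Let $X:=\{\bot\}\cup([k]\times[M])$. Give every pair mass $1/(wM)$, and put the remaining mass on $\bot$. For $a\in[k]$, the *class* $\{a\}\times[M]$ has mass $1/w$.

Consider the query that reports, for each class, its first input from that class, or $\bot$ if there is none. It has at most $(M+1)^k$ outputs. The analyst asks it $t:=\lfloor m/k\rfloor$ times, so $m/2\le kt\le m$. In round $t+1$, she asks whether any input equals a pair that has been reported. At most $m$ pairs have been reported. On fresh data, the answer is therefore yes with probability at most $m/M\le1/20$.

Put $\gamma:=1-1/e$. We use the inequality $1-(1-x)^a\ge\gamma ax$, valid for $x\in[0,1]$ and $0\le ax\le1$. Given $S$, index $i$ supplies a reported pair independently in each of the first $t$ rounds, with some probability $p_i\le1/m$. A single subsample has law $\mathcal D^w$, so
$$\mathbb E\sum_ip_i=k\big(1-(1-1/w)^w\big)\ge\gamma k.$$

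Let $R$ be the set of indices that supply a reported pair. Since $tp_i\le1$, we have $\mathbb E|R|\ge\gamma^2kt\ge\gamma^2m/2$. We also have $|R|\le m$. The last subsample misses $R$ with conditional probability at most $(1-1/m)^{|R|}$. The response is thus yes with probability at least $\gamma\,\mathbb E|R|/m\ge\gamma^3/2>1/8$. Hence $\mathrm{bias}_{t+1}>1/8-1/20>1/20$. ∎

*Proof of Theorem 3.* Keep $m$ and $M$ as above, and write $p:=\mathrm{price}_n(w,r)$. By (3), we have $T^*\ge1+\lfloor m/(25600\,p)\rfloor$.

For the other direction, first suppose $r\le M$. Then $r\le21m$, so (5) gives
$$T^*=O(m+m^2/r)=O(m^2/r)=O(m/p).$$
Otherwise, apply Lemma 16 with $k=\min\{w,\lfloor m\rfloor,\lfloor\ln r/\ln(M+1)\rfloor\}\ge1$. Since $M+1\le21m\le m^6$,
$$T^*\le\max\Big\{\frac mw,\ 2,\ \frac{12\,m\ln m}{\ln r}\Big\}=O(1+m/p).\qquad∎$$

## 8 Applications

### 8.1 Sharing a dataset: Proof of Corollary 4

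Workload $j$ has weight $2^j\sqrt{4^{k-j}}=2^k$. In decreasing order, a chain meets only one workload, so $\Phi=2^k$. In increasing order, the whole schedule is a chain, so $\Phi=(k+1)2^k$. Theorem 2 gives all three claims. ∎

### 8.2 Statistical queries: Proof of Corollary 5

Run Figure 1 on a heaviest chain with $q=1$. In round $t\in A_j$, ask the statistical query that indicates whether a point decodes to $(1,+1)$. Set $c_t=1$, and let $b_t$ be $2^{j+1}a_t-1$ clipped to $[-1,1]$. Lemmas 8 and 9 still hold, because their proofs use only that the query is determined by the ciphertexts and that $|b_t|\le1$. It remains to show that $\mathbb E[b_t\theta]\ge1/15$, where $\theta:=\theta_{t,1}$.

Given $\mathcal G$, the outsiders independently receive the symbol $(1,+1)$ with probability $\bar\mu:=\nu_t(1+\theta)/2\le2^{-j}$. Therefore $\mathbb E|\mu_t-\bar\mu|\le n/N+N^{-1/2}$, which tends to zero as $N$ grows.

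Put $\bar b:=2^{j+1}\bar\mu-1\in[-1,1]$. Since $\nu_t$ is independent of $\theta$,
$$\mathbb E[\bar b\,\theta]=\mathbb E[2^j\nu_t]/3\ge1/4.$$
Clipping cannot increase the distance to $\bar b$. The accuracy guarantee and $2^j\tau_t^2\le1/400$ thus give, as $N\to\infty$,
$$\mathbb E|b_t-\bar b|\le2^{j+1}\big(\tau_t2^{-j/2}+\tau_t^2\big)+2\cdot0.01+o(1)\le\tfrac18+o(1).$$
For large enough $N$, we get $\mathbb E[b_t\theta]\ge1/15$ in every round of the chain. Lemma 8 then gives $n\ge\Phi(\vec w)/30$. ∎
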